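# CONCORDANCE-BASED VARIABLE SELECTION AT AN UNKNOWN NOISE LEVEL: AN ORACLE PROPERTY WITH RATES BEYOND ROOT-$n$

Claude

*Autonomous unpublished manuscript*

*Abstract:* The penalized smoothed C-statistic (PSC) selects predictors in a monotone index model without specifying the link. Ma, Li, Lin and Li (2017) proved its oracle property, at the root-$n$ rate, when $o(n^{1/4})$ predictors survive screening. We obtain an oracle property for $p\gg n$ predictors and an unknown noise level $\sigma\in(0,1]$ that may vanish as $n$ grows. We assume that the predictors have smooth, nondegenerate, light-tailed projections, and that the law of the response moves monotonically with the index on the scale $\sigma$. Put $n_\sigma=n^2\sigma/(1+n\sigma)$ and $\delta_n=(\sigma^2/n+\sigma/n^2)^{1/2}$. Suppose that a known bound $s$ on the number of nonzero coefficients satisfies $s\log^5(pn)=o(n_\sigma^{1/2})$, and that these coefficients exceed a constant multiple of $\delta_n\log^{1/2}(pn)$. Then a one-step PSC with a data-driven bandwidth recovers the true model and is asymptotically normal at the rate $\delta_n$, which ranges from $n^{-1/2}$ to nearly $n^{-2}$. In Gaussian transformation models with an unknown link, no procedure improves this rate by more than a constant factor. The same is true of the signal condition when $p$ grows at least polynomially.

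*Key words and phrases:* C-statistic; minimax lower bound; oracle property; small noise; ultra-high dimensional predictors; variable selection.

## 1. Introduction

A risk score built from many predictors is usually judged by how well it orders the outcomes. The C-statistic measures this directly, and it does not change under increasing transformations of the response. It is therefore an attractive criterion for selecting variables when the link is unknown.

Han (1987) proposed maximizing this statistic, and Sherman (1993) proved root-$n$ normality in fixed dimension. Lin and Peng (2013) added smoothing and a nonconcave penalty. Ma, Li, Lin and Li (2017) combined a screening step (C-SS) with the PSC, and their Theorem 4 gives the oracle property when $m_n=o(n^{1/4})$ predictors are retained. Han et al. (2017) studied an $\ell_1$-penalized version for $p\gg n$. Fan et al. (2020) proved normality of Han's estimator in growing dimension, under conditions that include $p^5=o(n)$. Outside the rank framework, Dai et al. (2022) gave a convergent algorithm for sparse monotone index models. Xu et al. (2026) obtained inference after screening, for Gaussian predictors, a fixed error law and a retained dimension below $n^{1/2}$.

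These results do not describe what happens as the score becomes accurate. In a linear model with noise level $\sigma$, coefficients are estimated to within $\sigma/\sqrt n$. With an unknown link this cannot persist for all $\sigma$, because noise reverses the order of only about $n^2\sigma$ pairs. Small noise has been studied for parametric transformations (Bickel and Doksum, 1981) and for binary regression (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). We know of no corresponding oracle theory for an unknown monotone link.

In this paper we supply one, under Conditions (C.1)–(C.3) of Section 2.3. It is governed by the effective sample size and the rate
$$
n_\sigma=\frac{n^2\sigma}{1+n\sigma},\qquad \delta_n=\frac{\sigma}{\sqrt{n_\sigma}}=\Big(\frac{\sigma^2}{n}+\frac{\sigma}{n^2}\Big)^{1/2}.\tag{1.1}
$$
First, we replace $m_n=o(n^{1/4})$ by $s\log^5(pn)=o(n_\sigma^{1/2})$, where $s$ bounds the number of active predictors. Second, under this condition, coefficients above a multiple of $\delta_n\log^{1/2}(pn)$ are selected and estimated with normal errors of order $\delta_n$, without knowledge of $\sigma$. Third, we prove lower bounds for all procedures in a Gaussian submodel. They show that an unknown link costs only a constant factor if $n\sigma\ge1$, and a factor of order $(n\sigma)^{-1/2}$ otherwise. Our estimator is a one-step version of the PSC, and we do not claim that our regularity conditions are implied by those of Ma et al. (2017).

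Several tools are borrowed. The shrinking bandwidth adapts margin-based localization (Awasthi, Balcan and Long, 2017), and the thresholding follows Jain, Tewari and Kar (2014). One-step penalization follows Zou and Li (2008), and our uniqueness argument follows Loh and Wainwright (2017). Retaining the degenerate part of a U-statistic in its normal limit is the idea of Cattaneo, Crump and Jansson (2014). The reduction to ranks by Ramsey's theorem goes back to Moran, Snir and Manber (1985).

Section 2 constructs a pilot estimator and an estimator of $\sigma$. Section 3 presents the one-step PSC and its oracle property. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Screening and Noise Calibration Based on the Smoothed C-Statistic

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge3$. The law of $Y$ given $X$ is $F(\cdot\mid Z)$, where $Z=X^T\beta_0$ and $\|\beta_0\|=1$. The true model $\mathcal M_0=\{k:\beta_{0k}\ne0\}$ has size $s_0\le s$, with $s$ known. The distribution may change with $n$. We write $\ell=\log(pn)$, $X_{ij}=X_i-X_j$, $Z_{ij}=Z_i-Z_j$, $P_\beta=I-\beta\beta^T$ and $P_0=P_{\beta_0}$.

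### 2.1. Smoothed C-Statistic

On a sample of size $N$, the smoothed C-statistic and its mean are
$$
\widehat C_h(\beta)=\frac1{N(N-1)}\sum_{i\ne j}I(Y_i>Y_j)\,\Phi(X_{ij}^T\beta/h),\qquad C_h=E\widehat C_h .
$$
The C-SS statistic is $\hat g=\{N(N-1)\}^{-1}\sum_{i\ne j}I(Y_i>Y_j)X_{ij}$.

The quantity $\beta^T\nabla\widehat C_h(\beta)/h$ measures concordance among pairs whose scores differ by about $h$. For $\beta$ close to $\beta_0$, it stays away from zero until $h$ falls below the noise level. We use this to calibrate the bandwidth.

### 2.2. Iterative Screening with a Shrinking Bandwidth

Reserve $\lceil\ell^{3/2}\rceil$ blocks of $\lfloor n/\ell^2\rfloor$ observations, a vanishing fraction of the sample. Each statistic below is computed on a new block; if the blocks run out, the output is arbitrary. Let $\mathcal T(v)$ keep the $Ms$ entries of $v$ that are largest in absolute value and rescale the result to unit length. The letters $M,A,\tau,\eta,\kappa,\gamma,\eta',L$ denote tuning constants.

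*Step 1.* Set $\beta=\mathcal T(\hat g)$ and $r=\sqrt2$.

*Step 2.* If $Ar\le1$ and $\beta^T\nabla\widehat C_{Ar}(\beta)/(Ar)<\tau$, set $\hat\sigma=Ar$ and go to Step 3. Otherwise update
$$
\beta\leftarrow\mathcal T\{\beta+\eta rP_\beta\nabla\widehat C_{\kappa r}(\beta)\},\qquad r\leftarrow(1-\gamma)r,
$$
and repeat Step 2.

*Step 3.* Set
$$
h=\hat\sigma(1+n\hat\sigma)^{-1/3}.\tag{2.1}
$$
Apply $\beta\leftarrow\mathcal T\{\beta+\eta'\hat\sigma P_\beta\nabla\widehat C_h(\beta)\}$ a total of $\lceil L\log n\rceil$ times, and call the result $\bar\beta$.

At a fixed noise level, (2.1) has the order $n^{-1/3}$ used by Ma et al. (2017).

### 2.3. Consistency Properties

Let $G(z_1,z_2)=E\{\operatorname{sgn}(Y_1-Y_2)\mid Z_1=z_1,Z_2=z_2\}$. We impose the following conditions, for a fixed $K\ge1$ and some $\sigma=\sigma_n\in(0,1]$.

**(C.1)** For every $p\times3$ matrix $\Gamma$ with orthonormal columns, $\Gamma^TX$ has a continuously differentiable density $f_\Gamma$. It satisfies $f_\Gamma(x)+\|\nabla f_\Gamma(x)\|\le Ke^{-\|x\|/K}$, and $f_\Gamma\ge1/K$ on $[-1/K,1/K]^3$.

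**(C.2)** $|\int\varphi\,dF(\cdot\mid z)-\int\varphi\,dF(\cdot\mid z')|\le K|z-z'|/\sigma$ for all $z,z'$ and all measurable $\varphi$ with $|\varphi|\le1$.

**(C.3)** $G(z_1,z_2)\ge0$ for $z_1\ge z_2$. If also $|z_1|,|z_2|\le1/K$, then $G(z_1,z_2)\ge K^{-1}\min\{1,(z_1-z_2)/\sigma\}$.

Condition (C.1) involves no linearity condition. It holds when $X$ is a vector with uniformly subexponential projections plus independent $N(0,cI_p)$ noise. Conditions (C.2) and (C.3) say that $\sigma$ is the scale on which the response resolves the index. They hold in the transformation model
$$
Y=m(Z+\sigma\varepsilon)\tag{2.2}
$$
if $m$ is strictly increasing and $\varepsilon$ is independent of $X$ with a fixed density of bounded variation. Indeed, $G(z_1,z_2)=\Pr\{|\varepsilon_1-\varepsilon_2|<(z_1-z_2)/\sigma\}$ for $z_1\geq z_2$, and the density of $\varepsilon_1-\varepsilon_2$ is continuous and positive at zero. The error needs no moments. Binary and ordinal logistic or probit models satisfy (C.2) and (C.3) with $\sigma=1$.

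**Theorem 1.** *(Consistency) Assume (C.1)–(C.3) and $s\ell^9=o(n_\sigma)$. There are tuning constants and $c,C>0$, depending only on $K$, such that with probability tending to one*
$$
c\sigma\le\hat\sigma\le\sigma,\qquad\|\bar\beta-\beta_0\|\le C(s\ell^5)^{1/2}\delta_n .
$$

Thus the noise level is found up to a constant factor, without an initial value or a marginal signal condition.

## 3. Variable Selection and Parameter Estimation Based on the One-Step PSC

### 3.1. One-Step Penalized Smoothed C-Statistic

Compute $\widehat C_h$ from the unreserved observations, with $h$ from (2.1), and expand it at $\bar\beta$:
$$
Q(b)=\hat\sigma\nabla\widehat C_h(\bar\beta)^T(b-\bar\beta)-\tfrac12(b-\bar\beta)^T\hat J(b-\bar\beta),\qquad\hat J=-\hat\sigma\nabla^2\widehat C_h(\bar\beta)+\bar\beta\bar\beta^T .
$$
The term $\bar\beta\bar\beta^T$ fixes the scale. Let $p_\lambda$ be the SCAD penalty of Fan and Li (2001), with $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$. Take $\lambda=B\ell^{1/2}(\hat\sigma^2/n+\hat\sigma/n^2)^{1/2}$, and consider
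$$
\text{maximize}\quad Q(b)-\sum_{k=1}^pp_\lambda(|b_k|)\quad\text{subject to}\quad\|b-\bar\beta\|_1\le\hat\sigma .\tag{3.1}
$$
A feasible $b$ is *stationary* if $\{\nabla Q(b)-\zeta\}^T(b'-b)\le0$ for all feasible $b'$ and some $\zeta$. Here $\zeta_k=p'_\lambda(|b_k|)\operatorname{sgn}(b_k)$ if $b_k\ne0$, and $|\zeta_k|\le\lambda$ otherwise. Every local maximizer is stationary. We take any stationary point $b$ and set $\hat\beta=b/\|b\|$.

### 3.2. Oracle Property

Let $H_h=-\nabla^2C_h(\beta_0)$. Let $\mathcal I_h$ be $P_0H_hP_0$ with the rows and columns outside $\mathcal M_0$ set to zero, and let $\mathcal I_h^+$ be its Moore–Penrose inverse. For a contrast $\alpha$, the sandwich variance of the smoothed C-statistic on the true model is
$$
\omega^2=\alpha^T\mathcal I_h^+\operatorname{Cov}\{\nabla\widehat C_h(\beta_0)\}\mathcal I_h^+\alpha ,
$$
where the covariance refers to $n$ observations with $h$ held fixed. With $f_0$ the density of $Z$, put
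$$
\psi(X,Y)=\{F(Y\mid Z)+F(Y-\mid Z)-1\}f_0(Z)\{X-E(X\mid Z)\}.
$$

**Theorem 2.** *(Oracle property) Assume (C.1)–(C.3), and use the tuning constants of Theorem 1. There are constants $a,B,C_0$, depending only on $K$, with the following property. Suppose that*
$$
s\ell^5=o(n_\sigma^{1/2}),\qquad\min_{k\in\mathcal M_0}|\beta_{0k}|\ge C_0\ell^{1/2}\delta_n ,\tag{3.2}
$$
*and let $\alpha$ be a unit vector supported on $\mathcal M_0$ with $\limsup|\alpha^T\beta_0|<1$.*

*(i) (Sparsity) With probability tending to one, (3.1) has exactly one stationary point. It maximizes $Q$ among vectors supported on $\mathcal M_0$, and $\{k:\hat\beta_k\ne0\}=\mathcal M_0$.*

*(ii) (Asymptotic normality) $\alpha^T(\hat\beta-\beta_0)/\omega\to N(0,1)$ in distribution, and $\omega\asymp\delta_n$ with probability tending to one.*

*(iii) (Limiting variance) If $n\sigma\to\infty$, then $n\omega^2/\{\alpha^T\mathcal I_0^+E(\psi\psi^T)\mathcal I_0^+\alpha\}\to1$ in probability, where $\mathcal I_0=\lim_{h\downarrow0}\mathcal I_h$.*

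For fixed $\sigma$, the first condition in (3.2) is $s\log^5(pn)=o(n^{1/2})$. It holds with $s=p$ whenever $p=o(n^{1/4})$, and it also lets $\log p$ grow as a power of $n$. The variance in (iii) is Sherman's (1993) sandwich formula on the true model.

For vanishing $\sigma$, the rate is faster than root-$n$. The levels $\sigma=n^{-1/2}$, $n^{-1}$ and $n^{-3/2}$ give $\delta_n\asymp n^{-1}$, $n^{-3/2}$ and $n^{-7/4}$. When $n\sigma\to0$, the normal limit comes from the degenerate part of the U-statistic.

## 4. Lower Bounds

Let $\mathcal P(K)$ consist of the models (2.2) that satisfy (C.1)–(C.3), with $X\sim N(0,I_p)$, an independent $\varepsilon\sim N(0,1)$, a nondecreasing $m$, and $s_0=2$.

**Theorem 3.** *(Optimality) There are absolute constants $K_0,c_0>0$ such that the following holds for $n\ge2$, $p\ge5$, $0<\sigma\le1$ and $\log p\le n_\sigma$, even if $\sigma$ is known.*

*(i) For every selector $\widetilde{\mathcal M}$, some model in $\mathcal P(K_0)$ has $\min_{k\in\mathcal M_0}|\beta_{0k}|\ge c_0\delta_n\log^{1/2}p$ and $\Pr(\widetilde{\mathcal M}\ne\mathcal M_0)\ge1/4$.*

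*(ii) For every estimator $\tilde\beta$, some model in $\mathcal P(K_0)$ has $\beta_{01},\beta_{02}\ge1/2$ and $\Pr(|\tilde\beta_1-\beta_{01}|\ge c_0\delta_n)\ge1/4$.*

The theorem is not restricted to rank-based procedures. Part (ii) shows that the rate in Theorem 2 is optimal even for a known support. Part (i) shows that the signal condition in (3.2) is optimal up to a constant when $\log n=O(\log p)$.

## 5. Discussion

Under (C.1)–(C.3) and (3.2), one concordance procedure has the oracle property from constant noise down to noise of order nearly $n^{-2}$. Its rate is optimal throughout this range, and changes form at $\sigma\asymp1/n$.

We do not claim that the sparsity condition in (3.2) is sharp. The theory excludes $n^2\sigma=O(1)$, and a binary response is covered only when $\sigma$ stays away from zero. The tuning constants depend on $K$ and were chosen for the proofs, so their practical choice remains open.

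## Supplementary Materials

### S1. Technical Lemmas

Constants $c,C$ depend only on $K$. Write $O_i=(X_i,Y_i)$, $S=\mathcal M_0$, $G=G(Z_1,Z_2)$, $\Psi_h=\nabla C_h$ and $\phi_h(t)=\Phi'(t/h)/h$. The derivative of $\widehat C_h$ of order $j+1$ at $\beta$, in a unit direction $u$, is the U-statistic $U_j$ with symmetric kernel
$$
k_j(O_1,O_2)=\tfrac12\operatorname{sgn}(Y_1-Y_2)\,\phi_h^{(j)}(X_{12}^T\beta)(u^TX_{12})^{j+1}.
$$
Bounds for mixed directions follow by polarization. We write $\|k\|_{op}$ for the norm of a kernel as an operator on $L^2$.

By (C.1), for $1/2\le\|\beta\|\le2$, $\varphi\ge0$ and fixed $\nu$,
$$
E\{(1+|u^TX|)^\nu\varphi(X^T\beta)\}\le C_\nu\int\varphi .\tag{S.1}
$$
By (C.2) and $G(z,z)=0$, we have $|G|\le\min(1,K|Z_{12}|/\sigma)$. If $c\sigma\le\hat\sigma\le\sigma$, direct calculation shows that the bandwidth (2.1) satisfies
$$
h\le\sigma(1+n\sigma)^{-1/3}\le n^{-1/3},\qquad\frac1{n^2h}\le\frac{\sigma^2}{n^2h^3}\le\frac C{n_\sigma},\qquad h^2\le n^{-1/6}\delta_n .\tag{S.2}
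$$

**Lemma 1.** *Let $1/2\le\|\beta\|\le2$ and $0<h\le1$.*

*(a) $\|\nabla^{j+1}C_h(\beta)\|\le C\sigma^{-j}$ for $j=0,1,2$. The limit $H_0=\lim_{h\downarrow0}H_h$ exists, and $\|H_h-H_0\|\le Ch/\sigma^2$.*

*(b) Let $j\in\{0,1\}$, $o=(x,y)$ and $W=(1+|u^Tx|)^{j+1}$. Then*
$$
|Ek_j(o,O_2)|\le C\sigma^{-j}W,\qquad Ek_j(o,O_2)^2\le Ch^{-2j-1}W^2,\qquad\|k_j\|_{op}\le Ch^{-j}.
$$
*Hence, on $N\le n$ observations, $\operatorname{Var}(U_j)\le CV_j$ with $V_j=\sigma^{-2j}/N+h^{-2j-1}/N^2$.*

*(c) If also $h\ge n^{-3}$, $\ell^{2j+5}\le\min(N,N^2h)$ and $j\ell h\le1$, then $|U_j-EU_j|\le C(\ell V_j)^{1/2}$ with probability at least $1-C(pn)^{-5}$.*

*Proof.* (a) Choose $\Gamma$ with first column $\beta/\|\beta\|$ and with $\beta_0$ and $u$ in its range. For $\nu\le3$ define the signed measure
$$
\mu_\nu(z,\cdot)=\|\beta\|^{-1}\iint(u^T\Gamma x)^\nu f_\Gamma(x)F(\cdot\mid\beta_0^T\Gamma x)\,dx_2\,dx_3,\qquad x_1=z/\|\beta\|.
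$$
By (C.1) and (C.2), its total variation is at most $Ce^{-c|z|}$. Its local Lipschitz constant in $z$, in that norm, is at most $C\sigma^{-1}e^{-c|z|}$.

Expanding $(u^TX_{12})^{j+1}$ writes $Ek_j$ as a fixed linear combination of integrals $\iint\phi_h^{(j)}(z_1-z_2)\Lambda(z_1,z_2)\,dz_1dz_2$, where
$$
\Lambda(z_1,z_2)=\iint\operatorname{sgn}(y_1-y_2)\,\mu_\nu(z_1,dy_1)\,\mu_{\nu'}(z_2,dy_2).
$$
Taking differences in $z_1$ and $z_2$ bounds $\Lambda$ and its weak derivatives:
$$
|\Lambda|+\sigma|\partial_1\Lambda|+\sigma^2|\partial_1\partial_2\Lambda|\le Ce^{-c|z_1|}.
$$
Integrate by parts in $z_1$ when $j=1$, and once in each variable when $j=2$. This gives the first claim. For $j=1$ the integral equals $-\iint\phi_h(z_1-z_2)\partial_1\Lambda$, and $\partial_1\Lambda$ is $C\sigma^{-2}e^{-c|z_1|}$-Lipschitz in $z_2$. This gives the second claim.

(b) The conditional mean is a combination of terms $(u^Tx)^\nu\int\phi_h^{(j)}(x^T\beta-z)\lambda_{\nu'}(y,z)\,dz$, where $\lambda_\nu(y,z)=\int\operatorname{sgn}(y-y')\mu_\nu(z,dy')$. This function is bounded and $C/\sigma$-Lipschitz in $z$, which proves the first bound. The second follows from (S.1), since $|k_j|\le|\phi_h^{(j)}(X_{12}^T\beta)|W_1W_2$. By the Cauchy–Schwarz inequality and (S.1),
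$$
|Ek_j\varphi_1(O_1)\varphi_2(O_2)|^2\le E\{|\phi_h^{(j)}|W_2^2\varphi_1^2\}\,E\{|\phi_h^{(j)}|W_1^2\varphi_2^2\}\le Ch^{-2j}\|\varphi_1\|_2^2\|\varphi_2\|_2^2 .
$$
The variance bound follows from Hoeffding's decomposition.

(c) We use the following inequality (Giné, Latała and Zinn, 2000; Houdré and Reynaud-Bouret, 2003). Let $q$ be a bounded symmetric kernel with $Eq(o,O_2)=0$ for all $o$, and let $t\ge1$. With probability at least $1-Ce^{-t}$,
$$
\Big|\sum_{i\ne i'}q(O_i,O_{i'})\Big|\le C\Big\{N\|q\|_2t^{1/2}+N\|q\|_{op}t+N^{1/2}\sup_o\|q(o,\cdot)\|_2t^{3/2}+\|q\|_\infty t^2\Big\}.
$$
Set the kernel to zero unless $|u^TX_1|,|u^TX_2|\le C\ell$, with $C$ so large that $\Pr(|u^TX|>C\ell)\le(pn)^{-40}$. This changes $U_j$ with probability at most $(pn)^{-39}$. As $h\ge n^{-3}$, it changes the mean by $O(1/n)$, and likewise the conditional mean at retained points.

By (b) and Bernstein's inequality, the linear Hoeffding term is at most $C\sigma^{-j}\{(\ell/N)^{1/2}+\ell^{j+2}/N\}$. Passing to the degenerate part increases the four norms above by at most constant factors. With $t=5\ell$, the degenerate term is therefore at most
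$$
C\Big\{\frac{\ell^{1/2}}{Nh^{j+1/2}}+\frac{\ell}{Nh^j}+\frac{\ell^{j+5/2}}{N^{3/2}h^{j+1/2}}+\frac{\ell^{j+3}}{N^2h^{j+1}}\Big\}.
$$
Under the stated conditions, each term is $O\{(\ell V_j)^{1/2}\}$. ∎

**Lemma 2.** *(a) There are $0<c_1\le C_1$ such that, for $0<h\le1$ and unit $\beta$ with $d=\|\beta-\beta_0\|\le\sqrt2$, we have $\|\Psi_h(\beta)\|\le C_1$ and*
$$
\beta_0^T\Psi_h(\beta)\ge c_1(h+d)\min\Big(1,\frac{h+d}\sigma\Big),\qquad|\beta^T\Psi_h(\beta)|\le C_1h\min\Big(1,\frac{h+d}\sigma\Big).
$$
*Also, $\beta_0^TE\hat g\ge c$.*

*(b) For $h\le\sigma$, we have $\|\Psi_h(\beta_0)\|\le Ch^2/\sigma$ and $\|H_h\beta_0\|\le Ch/\sigma$. For unit $u\perp\beta_0$, we have $u^TH_hu\ge c/\sigma$ and, at $\beta=\beta_0$, $Ek_0^2\ge c/\sigma$.*

*Proof.* (a) We have $\Psi_h(\beta)=\frac12E\{G\phi_h(X_{12}^T\beta)X_{12}\}$, and Lemma 1(a) bounds its norm. The bound on $\beta^T\Psi_h$ follows from (S.1), the bound on $|G|$, and $|Z_{12}|\le|X_{12}^T\beta|+|X_{12}^T(\beta_0-\beta)|$.

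Write $\beta_0=\beta\cos\theta+u\sin\theta$ with unit $u\perp\beta$ and $0\le\theta\le\pi/2$, so that $\sin\theta\ge d/\sqrt2$. With $b=1/(2K)$, let $\mathcal E$ be the event
$$
(X_i^T\beta,X_i^Tu)\in[-b,b]^2\ \ (i=1,2),\qquad bh/2\le X_{12}^T\beta\le bh,\qquad X_{12}^Tu\ge b .
$$
By (C.1), $\Pr(\mathcal E)\ge ch$. On $\mathcal E$ we have $|Z_i|\le1/K$, $\phi_h(X_{12}^T\beta)\ge c/h$ and $Z_{12}\ge c(h+d)$. Since $GZ_{12}\ge0$ everywhere, (C.3) gives the lower bound. Taking $h=1$ in $\mathcal E$ gives $\beta_0^TE\hat g=\frac12E(GZ_{12})\ge c$.

(b) Let $f_1(z)=f_0(z)E(u^TX\mid Z=z)$ for a unit $u$. By (C.1), $|f_i|+|f_i'|\le Ce^{-c|z|}$ for $i=0,1$. Moreover,
$$
u^T\Psi_h(\beta_0)=\tfrac12\iint G(z_1,z_2)\phi_h(z_1-z_2)\{f_1(z_1)f_0(z_2)-f_0(z_1)f_1(z_2)\}\,dz_1dz_2 .
$$
The braces are at most $C|z_1-z_2|e^{-c|z_2|}$ in absolute value, and $|G|\le K|z_1-z_2|/\sigma$. This gives the first bound. Next,
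$$
H_h=\tfrac12E\{GZ_{12}h^{-2}\phi_h(Z_{12})X_{12}X_{12}^T\},
$$
so (S.1) gives the bound on $H_h\beta_0$. Finally, $Ek_0^2\ge\frac14E\{|G|\phi_h(Z_{12})^2(u^TX_{12})^2\}$. Restricting this expectation and $u^TH_hu$ to $\mathcal E$, with $\beta=\beta_0$, gives both lower bounds. ∎

**Lemma 3.** *Let $\beta$ be a unit vector with at most $Ms$ nonzero entries, where $M\ge2$. For any vectors $g$ and $e$,*
$$
\|\mathcal T\{\beta+P_\beta(g+e)\}-\beta_0\|\le\{1+(M-1)^{-1/2}\}\{\|\beta+P_\beta g-\beta_0\|+3(Ms)^{1/2}\|e\|_\infty\}.
$$

*Proof.* Let $v=\beta+P_\beta(g+e)$, let $T$ be the set of retained indices, and let $I=T\cup S$. Since $T$ holds the largest entries,
$$
\|v_{S\setminus T}\|\le(M-1)^{-1/2}\|v_{T\setminus S}\|\le(M-1)^{-1/2}\|(v-\beta_0)_I\|.
$$
Also, $v_T-\beta_0=(v-\beta_0)_I-v_{S\setminus T}$ and $\|(P_\beta e)_I\|\le3(Ms)^{1/2}\|e\|_\infty$. Finally, $\|v_T\|\ge\beta^Tv=1$. Rescaling is thus the projection onto the unit ball, which does not increase the distance to $\beta_0$. ∎

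**Lemma 4.** *Let $\beta=\beta_0$, $u\perp\beta_0$, $N/n\to1$ and $n_\sigma\to\infty$, and let $h$ satisfy (S.2). Then $\operatorname{Var}(U_0)\asymp1/n_\sigma$, and the standardized $U_0$ converges to $N(0,1)$. If $n\sigma\to\infty$, then $n\operatorname{Var}(U_0)=E(u^T\psi)^2+o(1)$.*

*Proof.* Hoeffding's decomposition gives $U_0-EU_0=\sum_iD_i$, with martingale differences
$$
D_i=\frac2Ng(O_i)+\frac2{N(N-1)}\sum_{j<i}q(O_i,O_j).
$$
Thus $\operatorname{Var}(U_0)=4Eg^2/N+2Eq^2/\{N(N-1)\}\le C/n_\sigma$. The Lipschitz property of $\lambda_\nu$ and Lemma 2(b) give $\|2g-u^T\psi\|_2\le Ch/\sigma$. If $n\sigma\to\infty$, then $h/\sigma\to0$ and $nh\to\infty$ by (S.2), which proves the last claim.

*Lower bound on the variance.* Let $\pi(z)$ be the mass of the largest atom of $F(\cdot\mid z)$. The mid-rank variance formula gives
$$
\operatorname{Var}\{F(Y\mid z)+F(Y-\mid z)\mid Z=z\}=\tfrac13\Big\{1-\sum_yF(\{y\}\mid z)^3\Big\}\ge\tfrac13\{1-\pi(z)\}.
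$$
Take $z\in[-1/K,0]$ and $z'=z+\sigma/(2K)$. Suppose that $\pi(z)$ and $\pi(z')$ both exceeded $1-1/(4K^2)$. Then (C.2) would force the two atoms to coincide, giving $G(z',z)<1/(2K^2)$, contrary to (C.3). Hence $\int_{-1/K}^{1/K}(1-\pi)\ge c$.

On that interval, (C.1) gives $f_0(z)^3\operatorname{Var}(u^TX\mid Z=z)\ge c$. So $E(u^T\psi)^2\ge c$, and $Eg^2\ge c$ once $n\sigma$ exceeds a large constant. If $n\sigma$ is below that constant, Lemma 2(b) gives $Eq^2\ge c/\sigma-C\ge c/(2\sigma)$ for large $n$. In both cases $\operatorname{Var}(U_0)\ge c/n_\sigma$.

*Normality.* Lemma 1(b) and (S.1) give
$$
Eg^4\le C,\qquad\|q\|_{op}\le C,\qquad Eq^4\le Ch^{-3},\qquad E\{E(q^2\mid O_1)\}^2\le Ch^{-2}.
$$
By Rosenthal's inequality,
$$
\sum_iED_i^4\le C(n^{-3}+n^{-6}h^{-3}+n^{-5}h^{-2})\le Cn_\sigma^{-3}.
$$
Put $q_1(o)=E\{g(O)q(O,o)\}$ and $q_2(o,o')=E\{q(O,o)q(O,o')\}$. The sum of the conditional variances of the $D_i$ is a constant plus three sums:

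- a sum of the $q_1(O_j)$, with weights $O(n^{-2})$;
- a sum of the $q_2(O_j,O_j)$, with weights $O(n^{-3})$;
- a sum of the uncorrelated terms $q_2(O_j,O_{j'})$, $j'<j$, with weights $O(n^{-3})$.

We have $\|q_1\|_2\le\|q\|_{op}\|g\|_2\le C$, $Eq_2(O,O)^2\le Ch^{-2}$ and $\|q_2\|_2\le\|q\|_{op}\|q\|_2\le Ch^{-1/2}$. The standard deviation of the total is therefore at most
$$
C(n^{-3/2}+n^{-5/2}h^{-1}+n^{-2}h^{-1/2})\le Cn_\sigma^{-3/2}.
$$
Thus the Lyapunov condition holds and the normalized conditional variance tends to one. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) applies. ∎

### S2. Proof of Theorem 1

Put $\rho=(s\ell^5/n_\sigma)^{1/2}\to0$, $\tau=c_1/4$ and $c_2=c_1/(32C_1)$. Write $d=\|\beta-\beta_0\|$ for the error of the current iterate.

*Population update in Step 3.* Suppose $c_2\sigma\le\hat\sigma\le\sigma$. By Lemmas 1(a) and 2(b), the eigenvalues of $\hat\sigma P_0H_hP_0$ on $\beta_0^\perp$ lie in a fixed interval $[c_3,C_3]$ with $c_3>0$. Taylor's formula, $\|P_\beta-P_0\|\le2d$ and $|\beta_0^T(\beta_0-\beta)|=d^2/2$ give
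$$
\hat\sigma P_\beta\Psi_h(\beta)=\hat\sigma P_0H_hP_0(\beta_0-\beta)+O(h^2+d^2/\sigma).
$$
Take $\eta'=1/C_3$. Then take $A\ge2C_1/c_1$ so large that, for $d\le\sigma/A$,
$$
\|\beta+\eta'\hat\sigma P_\beta\Psi_h(\beta)-\beta_0\|\le\{1-c_3/(2C_3)\}d+Ch^2 .\tag{S.3}
$$

*Population update in Step 2.* Suppose $d\le r\le\sqrt2$ and $Ar\ge c_2\sigma$. Put $c_4=c_1\min\{1,c_2/(2A)\}/4$, $\kappa=c_4/C_1$, $\eta=c_4/C_1^2$ and $g=P_\beta\Psi_{\kappa r}(\beta)$.

If $d\ge r/2$, Lemma 2(a) gives $(\beta_0-\beta)^Tg\ge2c_4r-C_1\kappa r=c_4r$. Hence $\|\beta+\eta rg-\beta_0\|^2\le(1-\eta c_4)r^2$. If $d<r/2$, this norm is at most $3r/4$. Defining $\gamma$ by $1-3\gamma=\max\{(1-\eta c_4)^{1/2},3/4\}$, we obtain
$$
\|\beta+\eta rg-\beta_0\|\le(1-3\gamma)r .\tag{S.4}
$$
Choose $M$ with $(M-1)^{-1/2}\le\min\{\gamma,c_3/(4C_3)\}$.

*Sampling errors.* The induction below shows that every bandwidth used is at least $c\sigma(1+n\sigma)^{-1/3}$, and that $O(\log n)$ blocks are used. On each block, therefore, $V_0\le C\ell^4/n_\sigma$. Each block is independent of the current iterate. By Lemma 1(c) and a union bound, all gradients have errors $e$ with $s^{1/2}\|e\|_\infty\le C\rho$, with probability tending to one. The same bound holds for $\hat g$, by Hoeffding's representation of a U-statistic as an average of independent sums and Bernstein's inequality.

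The test statistic in Step 2, at bandwidth $h'=Ar$, has a kernel bounded in absolute value by $|t/h'|\phi_{h'}(t)$ with $t=X_{12}^T\beta$. By (S.1), its variance is at most $C\ell^4/n_\sigma$. By Chebyshev's inequality, all test statistics are within $c_1/16$ of their means, except with probability $O(\ell^5/n_\sigma)$. We work on these events.

*Step 1.* Let $T$ be the set retained from $\hat g$. Since $\|E\hat g\|\le C$, we have $\|\hat g_{S\setminus T}\|\le M^{-1/2}\|\hat g_T\|\le M^{-1/2}\{C+o(1)\}$. By Lemma 2(a), $\beta_0^T\hat g_T\ge c-CM^{-1/2}-o(1)$, which is positive after enlarging $M$. Hence $d\le\sqrt2$.

*Step 2.* We show by induction that $d\le r$ and $Ar\ge c_2\sigma$ in every round. Both hold initially. When the test is run, Lemma 2(a) shows that the mean of its statistic is

- at least $c_1-C_1/A\ge c_1/2$ if $Ar\ge\sigma$;
- at most $c_1/8$ if $Ar\le2c_2\sigma$.

So a round that does not stop has $Ar>2c_2\sigma$, and the next round has $Ar\ge c_2\sigma$. By (S.4) and Lemma 3, the next error is at most $(1+\gamma)(1-3\gamma+C\rho)r\le(1-\gamma)r$. This completes the induction.

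Since $\sigma\ge n^{-2}$, the loop ends within $O(\log n)$ rounds. At that point $c_2\sigma\le\hat\sigma<\sigma$ and $d\le\sigma/A$.

*Step 3.* By (S.3), Lemma 3 and $h^2\le\sigma\rho$, each update maps the error $d$ to at most $\{1-c_3/(4C_3)\}d+C\sigma\rho$. The iterates thus remain within $\sigma/A$ of $\beta_0$. As $\rho\ge n^{-1/2}$, a sufficiently large $L$ gives $\|\bar\beta-\beta_0\|\le C\sigma\rho=C(s\ell^5)^{1/2}\delta_n$. ∎

### S3. Proof of Theorem 2

Condition (3.2) implies the hypothesis of Theorem 1, and also $\sigma\rho^2=o(\delta_n)$. Condition on the reserved blocks. It suffices to argue along an arbitrary sequence of outcomes that satisfy the conclusion of Theorem 1. Put
$$
\Delta=\beta_0-\bar\beta,\qquad\epsilon=(\ell/n_\sigma)^{1/2},\qquad J=E\hat J,\qquad e=\nabla\widehat C_h(\bar\beta)-\Psi_h(\bar\beta).
$$
Then $\lambda\asymp B\sigma\epsilon$ and $s\epsilon\to0$. By Lemmas 1(a) and 2(b),
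$$
\|J-(\hat\sigma P_0H_hP_0+\beta_0\beta_0^T)\|=O(\rho+h)=o(1).\tag{S.5}
$$
Hence the eigenvalues of $J$ lie in $[2c_5,C]$ for some $c_5>0$. Take $a>2$ with $1/(a-1)\le c_5$.

*Expansion of the gradient.* For every $b$,
$$
\nabla Q(b)=\hat\sigma e+R_0-J(b-\beta_0)-(\hat J-J)(b-\bar\beta),\qquad R_0=\hat\sigma\Psi_h(\bar\beta)-J\Delta .\tag{S.6}
$$
Expand $\Psi_h(\beta_0)$ about $\bar\beta$ and use $\bar\beta^T\Delta=-\|\Delta\|^2/2$. This gives $\|R_0\|\le C(h^2+\sigma\rho^2)=o(\delta_n)$.

Let $\mathbf 1_k$ be the $k$th coordinate vector, and pad subvectors with zeros. Define
$$
w_k=J_{SS}^{-1}\mathbf 1_k\ \ (k\in S),\qquad w_k=\mathbf 1_k-J_{SS}^{-1}J_{Sk}\ \ (k\notin S),\qquad w_\alpha=J_{SS}^{-1}P_0\alpha .
$$
These vectors have bounded norms. By (S.2), $V_0\le C/n_\sigma$ and $V_1\le C/(\sigma^2n_\sigma)$. Lemma 1(c) and a union bound over $O(p^2)$ events show that, with probability tending to one,
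$$
|w^Te|\le C\epsilon\|w\|,\qquad\|(\hat J-J)w\|_\infty\le C\epsilon\|w\|\tag{S.7}
$$
for $w=\Delta$, $w=w_\alpha$, and all $\mathbf 1_k$ and $w_k$. In particular,
$$
v^T\hat Jv\ge2c_5\|v\|^2-C\epsilon\|v\|_1^2\quad\text{for all }v.\tag{S.8}
$$

*The oracle solution.*By (S.8), $\hat J_{SS}\succeq c_5I$. So $Q$ has a unique maximizer $b^o$ among vectors supported on $S$, and $\nabla_SQ(b^o)=0$. By (S.6) and (S.7),
$$
\|b^o-\beta_0\|\le C\|\nabla_SQ(\beta_0)\|\le C\sigma\rho .
$$
Hence $\|b^o-\bar\beta\|_1\le Cs^{1/2}\sigma\rho=o(\sigma)$, and $b^o$ is feasible. Since $s^{1/2}\epsilon\le\rho$, (S.6) gives, uniformly for $w\in\{w_1,\dots,w_p,w_\alpha\}$,
$$
w^T\nabla Q(b^o)=\hat\sigma w^Te-w^TJ(b^o-\beta_0)+o(\delta_n).\tag{S.9}
$$
For $w=w_k$ with $k\in S$, the left side vanishes and $w^TJ(b^o-\beta_0)=b_k^o-\beta_{0k}$. For $k\notin S$, the left side is $\nabla_kQ(b^o)$ and $w^TJ(b^o-\beta_0)=0$. Thus $\|b^o-\beta_0\|_\infty$ and $\|\nabla Q(b^o)\|_\infty$ are at most $C\sigma\epsilon$. Choosing first $B$ and then $C_0$ large, we obtain
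$$
\|\nabla Q(b^o)\|_\infty\le\lambda/2,\qquad\min_{k\in S}|b^o_k|\ge a\lambda .
$$

*Proof of (i).* A stationary point exists by compactness. Let $b$ be one, and put $v=b-b^o$. Stationarity with $b'=b^o$ gives $v^T\hat Jv\le\nabla Q(b^o)^Tv-\zeta^Tv$.

For $k\notin S$, we have $\zeta_kv_k\ge\lambda|v_k|-v_k^2/(a-1)$. For $k\in S$, we have $|\zeta_k|\le(a\lambda-|b_k|)_+/(a-1)\le|v_k|/(a-1)$. Therefore
$$
v^T\hat Jv\le c_5\|v\|^2-\tfrac\lambda2\|v_{S^c}\|_1 .
$$
Feasibility of $b$ and $b^o$ gives $\|v\|_1^2\le2s\|v\|^2+4\hat\sigma\|v_{S^c}\|_1$. With (S.8), this yields
$$
(c_5-2Cs\epsilon)\|v\|^2+(\lambda/2-4C\hat\sigma\epsilon)\|v_{S^c}\|_1\le0 .
$$
Both coefficients are positive for large $B$ and $n$, so $b=b^o$.

*Proof of (ii).* We have $\beta_0^T(\hat\beta-\beta_0)=-\|\hat\beta-\beta_0\|^2/2=o(\delta_n)$. Also, $(P_0\alpha)^T\hat\beta=(P_0\alpha)^T(b^o-\beta_0)/\|b^o\|$ and $\|b^o\|\to1$. Since $\|\operatorname{Cov}(e)\|\le C/n_\sigma$, (S.9) gives
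$$
\alpha^T(\hat\beta-\beta_0)=\hat\sigma w_\alpha^Te+o_p(\delta_n).
$$
Let $v=\mathcal I_h^+\alpha$. Then $v\perp\beta_0$ and $\|v\|\asymp\sigma$, and (S.5) gives $\|\hat\sigma w_\alpha-v\|=o(\sigma)$. So $\hat\sigma w_\alpha$ may be replaced by $v$.

Let $e_0=\nabla\widehat C_h(\beta_0)-\Psi_h(\beta_0)$. Integrating the centered Hessian along the segment from $\beta_0$ to $\bar\beta$ gives
$$
\operatorname{Var}\{v^T(e-e_0)\}\le C\|v\|^2\|\Delta\|^2V_1\le C\rho^2\delta_n^2 .
$$
Hence $\alpha^T(\hat\beta-\beta_0)=v^Te_0+o_p(\delta_n)$. Apply Lemma 4 with $u=v/\|v\|$. The unreserved sample has size $n\{1-o(1)\}$, so $\operatorname{Var}(v^Te_0)/\omega^2\to1$.

*Proof of (iii).* If $n\sigma\to\infty$, Lemma 1(a) gives $\|\mathcal I_h-\mathcal I_0\|=o(1/\sigma)$. Hence $\|v-\mathcal I_0^+\alpha\|=o(\sigma)$, and the last claim of Lemma 4 finishes the proof. ∎

### S4. Proof of Theorem 3

Constants here are absolute.

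*Information in the ranks.* Let $0<\theta\le\sigma/6$, and take $\beta_0=(1-\theta^2)^{1/2}\mathbf 1_1\pm\theta\mathbf 1_k$ with $k\ge2$. The latent responses are $T_i=Z_i'+\theta W_i+\sigma\varepsilon_i$. Here $Z'_i$ is $(1-\theta^2)^{1/2}$ times the first predictor, and $W_i$ is the signed $k$th predictor.

Let $R$ be the rank vector of the $T_i$, and let $P_{k,\pm}$ be the joint law of the predictors and $R$. Let $P_*$ be the corresponding law when $W$ is replaced in $T$ by an independent copy. It does not depend on $k$ or on the sign. The chain rule and independence give
$$
\mathrm{KL}(P_{k,\pm}\|P_*)=I(W;R\mid Z')\le\sum_iI(W_i;R\mid Z',W_{-i},\varepsilon_{-i}).
$$
Put
$$
\sigma'=(\sigma^2+\theta^2)^{1/2},\qquad\xi=(\theta W_i+\sigma\varepsilon_i)/\sigma',\qquad d_i=\min_{j\ne i}|T_j-Z_i'|/\sigma'.
$$
Given the conditioning variables, $R$ is a function of $\xi I(|\xi|\ge d_i)$.

Let $\mathcal L$ be the density of $(W_i,\xi)$ relative to the product of its standard normal marginals. Expectations and norms involving $\mathcal L$ refer to that product. Mehler's expansion, and the bound $3^{j/2}$ on the $L^4$ norm of the $j$th orthonormal Hermite polynomial, give
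$$
\|\mathcal L-1\|_4\le\sum_{j\ge1}(3\theta/\sigma')^j\le6\theta/\sigma .
$$
Bound the mutual information by the $\chi^2$ divergence. For $d_i=d$, that divergence is
$$
E\{(\mathcal L-1)^2;|\xi|\ge d\}+\frac{E_{W}[E_\xi\{\mathcal L-1;|\xi|<d\}]^2}{\Pr(|\xi|<d)} .
$$
Since $E_\xi(\mathcal L-1)=0$, the event $|\xi|<d$ in the numerator may be replaced by its complement. For $d\ge1$ the divergence is thus at most $3\|\mathcal L-1\|_4^2\Pr(|\xi|\ge d)^{1/2}$. For $d<1$ it is at most $\|\mathcal L-1\|_2^2$. In both cases it is at most $C(\theta/\sigma)^2e^{-d^2/4}$.

Each $T_j-Z_i'$ has a bounded density, so $Ee^{-d_i^2/4}\le C\min(1,n\sigma)$. Summing over $i$,
$$
\mathrm{KL}(P_{k,\pm}\|P_*)\le C\theta^2/\delta_n^2 .\tag{S.10}
$$

*Rules based on ranks.* For (i), take $\theta=c\delta_n\log^{1/2}p$. For small $c$ this is at most $\sigma/6$, since $\log p\le n_\sigma$. Apply Fano's inequality to the $p-1\ge4$ laws $P_{k,+}$. By (S.10), every rule based on the predictors and $R$ has error probability at least $3/8$ under one of them.

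For (ii), take $\theta=c\delta_n$. By (S.10) and Pinsker's inequality, $P_{2,+}$ and $P_{2,-}$ are within $1/4$ in total variation. Rotating the first two predictors preserves the design and turns the coefficient vectors into
$$
2^{-1/2}\{(1-\theta^2)^{1/2}\pm\theta,\ (1-\theta^2)^{1/2}\mp\theta\}.
$$
Both entries exceed $1/2$, and the first entries differ by $\sqrt2\,\theta$. So every such rule errs by at least $\theta/\sqrt2$, with probability at least $3/8$, under one of the two laws.

*Arbitrary rules.* Let $q$ be the nondecreasing function that numbers the cells of a grid of width $w$ on $[-1/w,1/w]$, together with the two tails. For small $w$, the values $q(T_i)$ are distinct with probability at least $15/16$ under each of the finitely many hypotheses.

Any strictly increasing function of $q$ is a link in $\mathcal P(K_0)$ when $w$ is small. Conditions (C.1) and (C.2) follow from normality. For (C.3), $G$ is nondecreasing in $z_1$ and vanishes on the diagonal, and
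$$
\partial_1G=\sigma^{-1}E[\varepsilon_1\operatorname{sgn}\{q(z_1+\sigma\varepsilon_1)-q(z_2+\sigma\varepsilon_2)\}].
$$
As $w\to0$, this converges uniformly on $[-1,1]^2$ to $\partial_1[2\Phi\{(z_1-z_2)/(\sqrt2\sigma)\}]$. The limit is at least $c/\sigma$ for $|z_1-z_2|\le\sigma$.

Fix an arbitrary rule. Consider a hypothesis $j$, an $n$-tuple $\mathbf c$ of distinct cells, and an $n$-element set $y\subset\mathbb N$. Give the rule the predictors and the elements of $y$, arranged in the order of $\mathbf c$. Let $\pi_{j,\mathbf c}(y)$ be its error probability under $j$, conditional on $(q(T_i))_{i\le n}=\mathbf c$.

Color $y$ by the finite array of integers $\lfloor16\pi_{j,\mathbf c}(y)\rfloor$. By Ramsey's theorem, there is an infinite set $\{y_1<y_2<\cdots\}$ all of whose $n$-element subsets have the same color. Define the link $m(t)=y_{q(t)}$.

Compare the rule under this link with the rank-based rule obtained by feeding it $(y_{R_1},\dots,y_{R_n})$. Conditional on any tuple of distinct cells, their error probabilities differ by at most $1/16$. Unconditionally, they differ by at most $1/8$ under every hypothesis. The original rule therefore errs with probability at least $1/4$ under some model in $\mathcal P(K_0)$, which proves both parts. ∎
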